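# Interface Width Determines Which Robust Structural Parameters Confine Disjunction in Answer Set Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Exponential Time Hypothesis, disjunctive Answer Set Programming (ASP) needs double-exponential time in treewidth. Hecher and Kiesel extended this bound to several other parameters and asked whether a useful measure below vertex cover size escapes it. We introduce such a measure, the *interface width* $w$ of the incidence graph. Every disjunctive program can be translated in time $2^{\mathrm{poly}(w)}\cdot\mathrm{poly}(|\Pi|)$ into a CNF of treewidth $\mathrm{poly}(w)$, and its answer sets can be counted in that time.

Our main result is a converse for all graphs, with no restriction on degrees. Take any graph of large interface width $w$, subdivide its edges once, and replace each vertex by a clique of constant size. Then every 3-CNF of size $w^{\Omega(1)}$ is expressed by a disjunctive program, with rules of unbounded size, whose incidence graph is a minor of the result. Call a parameter *robust* if it is minor-monotone and grows at most polynomially under these two operations. A robust parameter $p$ allows CNF encodings of treewidth $\mathrm{poly}(p)$ for all programs if and only if it bounds interface width polynomially. If 3-SAT needs circuits of size $2^{n^{\Omega(1)}}$ for all large $n$, the same condition characterizes consistency checking in time $2^{\mathrm{poly}(p)}\cdot\mathrm{poly}(|\Pi|)$.

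## Introduction

Answer Set Programming (ASP) describes a search problem by a set of rules, whose answer sets are the solutions (Brewka, Eiter, and Truszczyński 2011). Disjunction in rule heads allows a program to guess a solution and then test it against all possible counterexamples. As a result, *consistency*, the existence of an answer set, is $\Sigma_2^P$-complete (Eiter and Gottlob 1995).

Small treewidth makes consistency tractable, but the runtime is double exponential in the treewidth (Jakl, Pichler, and Woltran 2009). Hecher and Kiesel (2024) set out to classify the parameters $p$ of a program's incidence graph that permit *single-exponential* time, which here means $2^{\mathrm{poly}(p)}\cdot\mathrm{poly}(|\Pi|)$. They obtained such a runtime for vertex cover size and bounded rule size. Under the Exponential Time Hypothesis (ETH), they excluded it for treedepth, feedback vertex size, pathwidth, bandwidth, cutwidth, and cliquewidth.

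Bounds for individual parameters leave open what the next parameter will do. We therefore ask:

- Which feature of a graph makes disjunction expensive?
- Does this feature cause hardness in *every* graph that has it?
- Is there a best parameter for single-exponential solving?

**Contributions.** Our answers use *interface width*, denoted $\mathrm{iw}$. It charges a node of a tree decomposition linearly for its bag and exponentially for its overlaps with neighboring bags. Repeated overlaps are charged only once.

- We translate disjunctive programs into CNFs of treewidth $\mathrm{poly}(\mathrm{iw})$ and count answer sets in time single exponential in $\mathrm{iw}$ (Theorem 4). For bounded rule size, interface width is polynomially bounded by the vertex cover size of the incidence graph and can be arbitrarily smaller. This answers the question of Hecher and Kiesel.
- We show that every graph $G$ of large interface width carries all 3-CNFs of size $\mathrm{iw}(G)^{\Omega(1)}$ as disjunctive programs (Theorem 3). These programs may have long rules. They place only constantly many atoms and rules on each vertex and edge of $G$.
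- We classify all *robust* parameters: those that are minor-monotone and grow at most polynomially when edges are subdivided and vertices are doubled. Such a parameter allows CNF encodings of polynomial treewidth exactly if it bounds interface width polynomially. Under a consequence of non-uniform ETH, assumed for all large input sizes, this also characterizes single-exponential solving (Theorem 5).

The main difficulty is that the width is exponential in the connectivity of the graph. A bound that is tight up to a polynomial may therefore lose only a constant factor of connectivity, whereas the standard routing and tree-packing theorems lose logarithmic factors. Lemmas 6 and 7 remove these losses in our setting.

**Related Work.** Lower bounds for quantified formulas are known for many particular parameters (Lampis and Mitsou 2017; Fichte et al. 2023; Grigorjew and Lampis 2026). Like those of Hecher and Kiesel, these reductions choose their own graphs. We borrow their use of pointers of logarithmic length, but must implement the pointers in a prescribed graph. The model for a lower bound on all graphs is the theorem of Marx (2010) on constraint satisfaction; see Curticapean et al. (2024) for a treatment by blow-ups and routable sets. We know of no earlier classification of this kind for disjunctive ASP.

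The closest graph-theoretic work is by Geelen and Joeris (2016), who describe the obstructions to decompositions with fixed adhesion and bounded bags. We need adhesion logarithmic in the bag size, and must also count distinct adhesion sets. Our use of disjoint routing regions follows Chuzhoy (2016) and Chekuri and Chuzhoy (2016). Lemma 7 is an equality test in a network (cf. Alon, Efremenko, and Sudakov 2017). It starts from the random coloring of Cheriyan and Salavatipour (2007).

## Preliminaries

Logarithms are binary. All hidden constants and polynomials are absolute unless stated otherwise. We omit inessential roundings.

**Programs and Formulas.** A program $\Pi$ is a set of rules $r$, each with a disjunctive head $H_r$, a positive body $B_r^+$, and a negative body $B_r^-$. The reduct $\Pi^I$ drops the rules with $B_r^-\cap I\ne\emptyset$ and the negative bodies of the others. A set $I$ of atoms is an *answer set* if it is a minimal model of $\Pi^I$. The *incidence graph* $\mathcal I_\Pi$ joins each rule to its atoms. The incidence graph $\mathcal I_\varphi$ of a CNF is defined likewise, and the *size* of $\varphi$ is its number of vertices and edges.

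A CNF *encodes* $\Pi$ if the restrictions of its models to the atoms of $\Pi$ are exactly the answer sets. The treewidth of a CNF is that of its primal graph. A CNF is *subcubic* if its incidence graph has maximum degree at most three. Replacing each variable by a cycle of implications makes a 3-CNF subcubic, increases its size linearly, and preserves models bijectively.

**Interface Width.** Let $(T,\chi)$ be a rooted tree decomposition (TD). The *adhesion sets* at a node $t$ are the sets $\chi(t)\cap\chi(t')$ for neighbors $t'$.

**Definition 1.** An *interface* at $t$ is a subset of $\chi(t)$ that has at most one element or is contained in an adhesion set at $t$. The interface width of a TD is the largest number of interfaces at a node. The *interface width* $\mathrm{iw}(G)$ is the minimum over all TDs of $G$.

Thus a TD of interface width $w$ has bags of size below $w$ and adhesion sets of size at most $\log w$. It has at most $w$ distinct adhesion sets at each node. For nonempty $G$ we have $\mathrm{tw}(G)<\mathrm{iw}(G)\le 2^{\mathrm{tw}(G)+1}$.

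**Example 1.** An arbitrarily long chain of graphs with $k$ vertices each, glued along sets of $\log k$ vertices, has interface width $O(k)$. In contrast, $K_{k,2^k}$ has treedepth at most $k+1$ and interface width at least $2^k$. Indeed, some bag contains one whole side. If this bag misses a vertex of the large side, the small side lies in an adhesion set.

Write $\sigma(t)$ for the adhesion set between $t$ and its parent, which is empty at the root. Let $D(t)$ be the union of the bags at or below $t$, minus $\sigma(t)$. A TD is *compact* if $D(t)$ is connected and $N(D(t))=\sigma(t)$ for all non-root $t$.

**Layouts and Robust Parameters.** A *layout* of $H$ in $G$ assigns a nonempty connected vertex set of $G$ to each vertex of $H$. The sets of adjacent vertices must intersect or be joined by an edge. The layout has *load* $c$ if every vertex of $G$ lies in at most $c$ sets. Equivalently, $H$ is a minor of $G\boxtimes K_c$, obtained by replacing each vertex by a $c$-clique and each edge by a complete bipartite graph. Let $G^\circ$ be $G$ with every edge subdivided once. A layout in $G$ gives one in $G^\circ$ of at most twice the load.

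**Definition 2.** A graph parameter $p$ with values in $\mathbb N$ is *robust* if it is minor-monotone and $p(G^\circ\boxtimes K_2)\le\mathrm{poly}(p(G))$, for a polynomial depending on $p$.

Treewidth, pathwidth, treedepth, and vertex integrity are robust. Iterating the definition shows that $p(H)\le\mathrm{poly}(p(G))$ whenever $H$ has a layout of constant load in $G^\circ$.

**Connectivity and Routing.** A *separation* is a pair $(A,B)$ covering $V(G)$ with no edge between $A\setminus B$ and $B\setminus A$. Its *order* is $|A\cap B|$. A set $X$ is *$(k,a)$-connected* if every separation of order $j<k$ has a side with at most $aj$ vertices of $X$. This property passes to subsets of $X$ and to supergraphs of $G$. For such a set with $a\in\{1,4\}$ we have:

- **(C1)** Two subsets of $X$ of equal size at most $k$ can be matched by paths that use each vertex at most $a$ times. Two subsets of size above $4k$ are joined by $k$ disjoint paths.
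- **(C2)** If $|X|\ge20k$ and $|Z|<k$, one component of $G-Z$ contains all but at most $4k$ vertices of $X$. In particular, $\mathrm{tw}(G)\ge k-1$.

Fact (C1) is max-flow min-cut. For (C2), some component contains more than $4k$ vertices of $X$, since otherwise the components could be grouped into two sides that both do. The rest of the graph then contains at most $4k$. The treewidth bound follows because every TD has a bag that leaves at most half of $X$ in each component.

A set $P$ is *$c$-routable* if any prescribed disjoint pairs in $P$ can be joined by paths that use each vertex at most $c$ times.

- **(R1)** If all subsets of $X$ of size at most $m$ are $c$-routable, where $m\ge2$, then all subsets of size $O(m)$ are $O(c)$-routable.
- **(R2)** Let $P$ be $O(1)$-routable, let $H$ have bounded degree, and let $\pi:V(H)\to P$ have bounded fibers. Then $H$ has a layout of constant load in which the set of $v$ contains $\pi(v)$.

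For (R1), route the pairs in constantly many batches. For (R2), the edges of $H$ project to constantly many matchings on $P$. Route them, and add each path to the set of one of its ends.

**Proposition 1 (Known Tools).**

(a) *A compact TD with adhesion sets of size below $k$ and $(k,1)$-connected bags can be computed in time $k^{O(k^2)}\mathrm{poly}(|G|)$.*

(b) *If $\mathrm{tw}(G)<M$, every family of connected sets has $m$ disjoint members or is hit by $mM$ vertices* (Robertson and Seymour 1986).

(c) *In a $10k$-connected graph, any $2k$ vertices are $1$-routable* (Thomas and Wollan 2005). *A graph of large average degree $d$ contains an $\Omega(d)$-connected subgraph* (Mader 1972), *and hence a $1$-routable set of size $\Omega(d)$. It also contains a subdivided clique of order $\Omega(\sqrt d)$* (Bollobás and Thomason 1998).

(d) *There is a constant $d$ such that, for large $k$, every graph of treewidth at least $k-1$ has an $O(1)$-routable set of size $k/\log^d k$.*

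(e) *A $k$-connected graph on $b$ vertices has $\Omega(k/\log^5 b)$ disjoint connected dominating sets* (Censor-Hillel, Ghaffari, and Kuhn 2014).

(f) *Suppose any two terminals of a graph are joined by $k$ paths that share no edges and no non-terminals. Then each edge between non-terminals can be either deleted or contracted so that this remains true* (Hind and Oellermann 1996).

(g) *There is $\Delta>0$ such that, for all large $h$, some binary linear code of length $h$ has dimension and distance at least $\Delta h$ and is defined by parity checks of bounded size, with each position in boundedly many checks* (Gallager 1963).

For (a), compute a $k$-lean TD (Korhonen 2024) and make it compact, which only shrinks bags and adhesion sets (see Cygan et al. 2021).

Item (d) is the treewidth form of constant-congestion routing (Chuzhoy 2016; Chekuri and Ene 2013). It follows in three steps, each losing a polylogarithmic factor. Pass to a subcubic subgraph (Chekuri and Chuzhoy 2015), where edge and vertex congestion are comparable. Embed an expander of polylogarithmic degree with constant congestion (Chuzhoy 2016). Take a Beneš network as a minor of this expander (Chuzhoy and Nimavat 2019), and use its inputs.

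## Small Interfaces Keep Disjunction Cheap

We first check that the new measure belongs to the class of parameters under study.

**Lemma 1.** *Interface width is robust.*

*Proof.* Take a TD of interface width $w\ge2$. A connected set that meets two adjacent bags meets their intersection. So after deletions and contractions, every interface is the image of an old one. To subdivide an edge $uv$ by $x$, attach a leaf with bag $\{u,v,x\}$. Doing so for all edges gives interface width at most $2w^2$. Finally, after doubling all vertices, every new interface projects to an old interface $S$, and $S$ has at most $4^{|S|}$ preimages. Doubling therefore at most cubes the width. ∎

Dynamic programming for disjunctive ASP stores sets of partial counterexamples. These sets are needed only on adhesion sets, and children with the same adhesion set can share one.

**Theorem 1 (Translation).** *Given $\Pi$ and a TD of $\mathcal I_\Pi$ of interface width $w$, one can compute a CNF of treewidth $\mathrm{poly}(w)$ that encodes $\Pi$, in time $2^{\mathrm{poly}(w)}$ times a polynomial in the input size. Every answer set extends to exactly one model.*

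*Proof.* Let $\alpha$ be $\Pi$ read as a CNF. Introduce variables $a',d_a$ for every atom $a$. Let $\psi$ consist of the clause $\bigvee_a d_a$ and, for all atoms $a$ and rules $r$, the clauses
$$\neg a'\vee a,\qquad \neg d_a\vee a,\qquad \neg d_a\vee\neg a',\qquad \bigvee_{a\in H_r}a'\vee\bigvee_{a\in B_r^+}\neg a'\vee\bigvee_{a\in B_r^-}a .$$
Then $I$ is an answer set if and only if, with the atoms fixed to $I$, the formula $\alpha$ is true and $\psi$ is unsatisfiable. In every bag, replace each atom by its three variables and three short clauses, replace each rule by its clause, and add $\bigvee_a d_a$. This gives a TD of $\mathcal I_\psi$ with bags of size $O(w)$ and adhesion sets of size $O(\log w)$. The original TD serves for $\alpha$.

Consider either formula. A *state* on an adhesion set $S$ assigns the variables in $S$ and flags some of its clauses. Let $D$ be disjoint from $S$, with $N(D)\subseteq S$. Fix the atoms in $D$ according to $I$. The *table* of $(D,S)$ lists the states that extend to the other variables of $D$ so that all clauses in $D$ hold and every flagged clause is satisfied by a variable in $D$. A table has $\mathrm{poly}(w)$ bits.

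Children with the same adhesion set $S$ can be combined one at a time, because the table of a union of their sets is a function of the tables of its two parts. The table of $(D(t),\sigma(t))$ is a function of the at most $w$ combined tables and the values of the atoms in $\chi(t)\setminus\sigma(t)$. To evaluate it, enumerate an assignment to the bag and one state from each combined table. This takes time $2^{\mathrm{poly}(w)}$. The root table tells whether the formula is satisfiable under $I$.

Processing both formulas together gives a tree of gates, each with $\mathrm{poly}(w)$ input and output bits. Each atom enters exactly one gate. Write the truth table of each gate as clauses, and require the correct output at the root. The tree of gates is a TD of width $\mathrm{poly}(w)$ for the resulting CNF, and $I$ determines all its other variables. ∎

## Hardness from Many Interfaces

A TD with small adhesion sets can have large interface width for two reasons: many distinct adhesion sets at one node, or a large bag. This section treats the first reason, after two lemmas that serve both.

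A CNF $\psi$ over disjoint variable sets $X\supseteq\mathrm{var}(\varphi)$ and $Y$ is a *tester* for $\varphi$ if the assignments to $X$ that make $\psi$ unsatisfiable correspond bijectively, by restriction, to the models of $\varphi$.

**Definition 3.** A connected graph $G$ *hosts size $n$* if every 3-CNF $\varphi$ of size at most $n$ has a tester of size $\mathrm{poly}(n)$ whose incidence graph has a layout of constant load in $G^\circ$. The tester must be computable from $\varphi$ in time $\mathrm{poly}(n)$, given $\mathrm{poly}(n)$ bits of advice that depend only on $G$ and $n$.

We may assume that $\varphi$ is subcubic and has size $O(n)$. Hosting size $s$ implies hosting size $n$ whenever $n\le s\le\mathrm{poly}(n)$, with a larger absolute polynomial.

**Lemma 2 (Saturation).** *If $G$ hosts size $n$, then every 3-CNF $\varphi$ of size at most $n$ has a disjunctive program $\Pi$ of size $\mathrm{poly}(n)$ whose answer sets correspond bijectively, by restriction, to the models of $\varphi$. Moreover, $\mathcal I_\Pi$ has a layout of constant load in $G^\circ$.*

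*Proof.* We apply the construction of Eiter and Gottlob (1995) to the tester $\psi$. Take $v\vee\bar v\leftarrow$ for every variable $v$, and $y\leftarrow sat$ and $\bar y\leftarrow sat$ for every $y\in Y$. For each clause, derive $sat$ from the atoms that represent the complements of its literals. Add $\leftarrow\neg sat$.

An answer set contains $sat$, all atoms $y,\bar y$, and by minimality exactly one of $x,\bar x$ for each $x\in X$. Such a set is minimal exactly if it contains no model of the reduct without $sat$. This means that its assignment to $X$ makes $\psi$ unsatisfiable. In the layout, $sat$ and the constraint receive the whole graph. Every other atom or rule inherits the set of its variable or clause. ∎

**The Reduction.** Our testers point to a falsified clause. Let $\Sigma$ be a CNF on fresh variables. For every clause $\gamma$ of $\varphi$ and literal $\lambda\in\gamma$, choose conjunctions $A(\gamma)$ and $A(\gamma,\lambda)$ of fresh literals, called *addresses*. With further variables $z_\gamma$, add to $\Sigma$ the clauses
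$$\textstyle\bigvee_\gamma z_\gamma, \tag{1}$$
$$\neg z_\gamma\vee\mu\qquad\text{for every }\gamma\text{ and }\mu\in A(\gamma), \tag{2}$$
$$\textstyle\neg\lambda\vee\bigvee_{\mu\in A(\gamma,\lambda)}\neg\mu\qquad\text{for every }\gamma\text{ and }\lambda\in\gamma. \tag{3}$$

**Lemma 3 (Correctness).** *The result is a tester for $\varphi$ if, for every $\gamma$: (i) $\Sigma\wedge A(\gamma)$ implies every $A(\gamma,\lambda)$, and (ii) some model of $\Sigma\wedge A(\gamma)$ satisfies no $A(\gamma',\lambda)$ with $\gamma'\ne\gamma$.*

*Proof.* In any model some $z_\gamma$ holds. By (2), (i), and (3), all literals of $\gamma$ are then false. Conversely, if $\gamma$ is false, take the model from (ii) and make only $z_\gamma$ true. ∎

**Results.** The next lemma makes no assumption on how the adhesion sets intersect.

**Lemma 4 (Hubs).** *There is a constant $q$ such that the following holds for large $s$. Let $G$ be connected and let $B\subseteq V(G)$ with $|B|\le s$. Suppose $G-B$ contains $s^q$ disjoint connected sets $Q$, with pairwise distinct sets $F_Q\subseteq N(Q)\cap B$. Then $G$ hosts size $s$.*

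*Proof.* Call the vertices of $B$ *hubs* and the sets $Q$ *blades*.

*Step 1: Small sets.* Let $C=220$ and $\ell_0=\lceil\log s\rceil$. Suppose half of the sets $F_Q$ have at least $2^C\ell_0$ elements, and put $\ell=\ell_0$. Each of these has at least $2^{C\ell}$ subsets of size $\ell$, so we can greedily shrink $2^{C\ell}$ of them to distinct $\ell$-sets. Otherwise, put $\ell=2^C\ell_0$ and keep $2^{C\ell}$ of the smaller sets. For a large constant $q$ there are enough blades in both cases. We obtain a family $\mathcal F$ of $2^{220\ell}$ sets of size at most $\ell$, where $s\le2^\ell\le\mathrm{poly}(s)$.

Go through all pairs of hubs. If a pair lies in a set of $\mathcal F$, remove one such set and reserve its blade for that pair. At least $2^{219\ell}$ sets remain, and every pair within a remaining set is joined through its own reserved blade.

*Step 2: Wires.* For an exponent $D\ge2$, choose a nonempty $B'\subseteq B$ that maximizes $f/b^D$, where $b=|B'|$ and $f$ counts the members of $\mathcal F$ inside $B'$. Let $\Gamma$ join two hubs of $B'$ if one of these members contains both. We claim that $\Gamma$ has connectivity at least $b^{1-1/D}/4$.

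By maximality, each hub $v$ lies in at least $f-f(1-1/b)^D\ge f/b$ members. All of them lie in $N_\Gamma[v]$, so maximality gives $|N_\Gamma[v]|\ge b^{1-1/D}$. Consider a separation of $\Gamma$ whose sides have sizes $xb\le yb<b$. Then $x\ge b^{-1/D}$. Every member lies in one side, so $1\le x^D+y^D\le x^2+y^2$. If the order were below $xb/4$, then $y<1-3x/4$ and $x<4/7$, which give $x^2+y^2<1$. This proves the claim.

Use $D=10$. If this yields $b<\ell^2$, repeat the choice inside $B'$ with $D=2\log\ell$. We lose factors of at most $2^{10\ell}$ and $\ell^{4\log\ell}\le2^\ell$, so $f\ge2^{208\ell}$.

Now take any partition of $B'$ into at most $\ell\lceil b^{0.1}\rceil$ classes. We can extend the classes to connected sets of $\Gamma$ with constant load:

- If we did not repeat, there are at most $2b^{0.6}$ classes and $\Gamma$ is $b^{0.9}/4$-connected. By Proposition 1(e), each class can be given its own connected dominating set.
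- If we repeated, $\Gamma$ is $b/8$-connected. Then $B'$ is $O(1)$-routable by Proposition 1(c) and (R1). Apply (R2) to disjoint paths, one through each class.

Through the reserved blades we obtain connected sets of constant load in $G$, which we call *wires*.

*Step 3: Patterns.* Keep the members inside $B'$ of the most frequent size $m\le\ell$. A random partition $B_1,\dots,B_m$ of $B'$ makes each of them a transversal with probability at least $e^{-\ell}$. We thus get a set $\mathcal F_m\subseteq B_1\times\dots\times B_m$ of at least $2^{206\ell}$ tuples.

For $j=m,\dots,1$, put a prefix of length $j-1$ in class $i\ge0$ if its number of extensions in $\mathcal F_j$ lies in $[2^i,2^{i+1})$. Some class $i$ accounts for at least $2^{-i-1}|\mathcal F_j|$ tuples. Call it $\mathcal F_{j-1}$ and put $R_j=2^i$. Then $|\mathcal F_{j-1}|\ge|\mathcal F_j|/(4R_j^2)$. Since $|\mathcal F_0|=1$, we get $\prod_jR_j\ge2^{102\ell}$. The numbers $r_j=\lceil R_j^{0.1}\rceil$ satisfy $r_j\le R_j\le b$ and $\prod_jr_j\ge2^{10\ell}$.

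Color each $B_j$ randomly with $r_j$ colors, and fix a *pattern* in $\prod_j[r_j]$. A matching prefix in $\mathcal F_{j-1}$ has at least $r_j$ extensions in $\mathcal F_j$. One of them matches with probability above $1/2$, independently of the earlier coordinates. Hence some coloring realizes at least a $2^{-\ell}$ fraction of all patterns. Fix it. By Step 2, color $i$ of $B_j$ has a wire, on which we place a variable $y_{j,i}$.

As $r_j\le2^\ell$, we can split the coordinates into two halves, each with at least $2^{4\ell}$ half-patterns. Let $J$ be the bipartite graph on the half-patterns whose edges are the realized patterns. Its average degree is at least $2^{3\ell}$. Each edge has its own blade, adjacent to the wires of all entries of its pattern. By Proposition 1(c), $J$ contains a subdivided clique of order $\Omega(s^{3/2})$. This subgraph is our advice.

*Step 4: The tester.* Take a subdivision of $\mathcal I_\varphi$ in this clique, and introduce a variable for each of its edges. At a vertex representing a clause, write that clause on the incident edge variables. At every other vertex, equate the incident edge variables by at most three implications. The new formula $\varphi'$ arises from $\varphi$ by copying variables, so a tester for $\varphi'$ is one for $\varphi$.

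Let $\gamma$ be the $g$-th clause of $\varphi'$ at some half-pattern, where $g\le3$. All addresses of $\gamma$ consist of the variables $y_{j,i}$ of that half-pattern and one further variable $u_g$. No address of a clause contains that of another. So Lemma 3 applies with $\Sigma$ empty: for (ii), make exactly the variables of $A(\gamma)$ true.

Give Clause (1) and $u_1,u_2,u_3$ the whole graph. Place each edge variable, together with the Clauses (3) that contain it, on the blade of its edge. Place $z_\gamma$ and $\neg z_\gamma\vee u_g$ on the blade of an edge at the vertex of $\gamma$. Place $\neg z_\gamma\vee y_{j,i}$ on the vertex of $G^\circ$ that subdivides an edge from this blade to its hub in $B_j$. The load is constant and the size is $2^{O(\ell)}=\mathrm{poly}(s)$. ∎

## Hardness from Large Bags

Now suppose $G$ has a large $(k,1)$-connected set, where $k$ is only logarithmic in its size. We find many disjoint regions that can each store and check a codeword of length $\Omega(k)$. We then force all regions to store the same word, which serves as the pointer. The three lemmas needed for this are proved in the appendix.

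A *$k$-fan over $B$* is a family of disjoint connected sets of $G-B$, again called blades, with the following property. For every $Z\subseteq B$ with $|Z|<k/4$, at most $4k$ blades $Q$ satisfy $N(Q)\cap B\subseteq Z$. Without large fans, connectivity survives the deletion of far more than $k$ vertices.

**Lemma 5 (Survival).** *Let $r\ge3$, $40\le k\le M$, and $\mathrm{tw}(G)<M$. Suppose that for no $s\in[M,M^{6r}]$ is there a $k$-fan with $s^r$ blades over at most $s$ vertices. Let $X$ be $(k,4)$-connected with $|X|\ge M^{6r^2}$. Then for every set $S$ with $|S|\le M$, some $M$ vertices of $X\setminus S$ form a $(k/8,4)$-connected set in $G-S$.*

Next, a sufficiently large connected set can be routed without polylogarithmic loss.

**Lemma 6 (Lossless Routing).** *Let $k$ be large and let $X$ be $(k,4)$-connected with $|X|\ge2^{\sqrt k}$. Then any $k$ vertices of $X$ are $O(1)$-routable.*

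Sending each bit along its own spanning tree would cost a factor logarithmic in the number of regions, which here is all the connectivity we have. Error correction avoids this cost. Hypergraphs may have repeated hyperedges. One is *$k$-edge-connected* if every nontrivial bipartition of its vertices is crossed by at least $k$ hyperedges.

**Lemma 7 (Synchronization).** *For every $\Delta>0$ there is $C$ with the following property. Let $1\le h\le k/C$, and take a $k$-edge-connected hypergraph on at most $2^h$ vertices. Its hyperedges have a coloring $\omega$ by $[h]$ such that words $c_v\in\{0,1\}^h$, one for each vertex, must all be equal whenever*

- *any two of them are equal or differ in at least $\Delta h$ positions, and*
- *$c_u$ and $c_v$ agree in position $\omega(e)$ for every hyperedge $e$ and all $u,v\in e$.*

**Results.** These lemmas yield the second family of testers.

**Lemma 8 (Large Bags).** *There are constants $\beta,\beta'$ such that, for large $n$ and $k=\lceil\beta\log n\rceil$, every connected graph $G$ with a $(k,1)$-connected set $X$ of size at least $n^{\beta'}$ hosts size $n$.*

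*Proof.* Let $q$ be as in Lemma 4. Put $r=q+2$, $M=n^4$, and $\beta'=24r^2$. The constant $\beta$ is chosen large enough for the inequalities below.

*Two direct cases.* If $\mathrm{tw}(G)\ge n^2$, Proposition 1(d) gives an $O(1)$-routable set of size $n$. Use the tester consisting of Clause (1) and all clauses $\neg z_\gamma\vee\neg\lambda$ with $\lambda\in\gamma$. Clause (1) receives the whole graph, and (R2) lays out the rest.

Suppose there is a $k$-fan with $s^r$ blades over at most $s$ vertices, where $s\in[M,M^{6r}]$. If half of its blades have at least $k/4$ neighbors there, we greedily select $s^q$ distinct subsets of their neighborhoods, using $2^{k/4}\ge s^q$. Otherwise there are at least $s^r/(8k)\ge s^q$ distinct neighborhoods. In both cases Lemma 4 applies. From now on, assume that neither direct case occurs.

*Finding regions.* A *switch* is a connected set $R$ containing $k$ vertices of $X$, its *ports*, that are $c_0$-routable in $G[R]$. Here $c_0$ is a sufficiently large absolute constant. We claim that there are $n^2$ disjoint switches. Otherwise, by Proposition 1(b), a set $S$ of at most $M$ vertices hits all switches. Lemma 5 gives a $(k/8,4)$-connected subset of $X$ in $G-S$, of size $M\ge2^{\sqrt k}$. By Lemma 6 and (R1), the component of $G-S$ containing it is a switch, a contradiction.

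*Linking regions.* Denote the switches by $R_v$ and their port sets by $P_v$. For each $v$, add a terminal adjacent to $P_v$. By (C1), any two port sets are joined by $k$ disjoint paths. Apply Proposition 1(f) until no edge joins two non-terminals. The non-terminals now represent a partition of $V(G)$ into connected sets $Q_e$. The hyperedges $e=\{v:P_v\cap Q_e\ne\emptyset\}$ form a $k$-edge-connected hypergraph.

Take $\Delta$ from Proposition 1(g), $C$ from Lemma 7, and $h=\lfloor k/C\rfloor$. For large $\beta$ we have $2^{\Delta h}\ge n^2$. Fix the code of length $h$ and the coloring $\omega$. A port in $Q_e$ receives color $\omega(e)$.

*The formula $\Sigma$.* Switch $v$ has variables $y_v=(y_{v,1},\dots,y_{v,h})$ and a variable $o_p$ for each port $p$. Impose the parity checks on $y_v$. For each color $i$, equate $y_{v,i}$ with the variables of the ports of $v$ of color $i$, using a chain of equivalences. The incidence graph of this formula has bounded degree and $O(k)$ vertices. By (R2), it has a layout of constant load in $G[R_v]$ in which the set of $o_p$ contains $p$.

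For each $e$, identify all variables $o_p$ with $p\in Q_e$. The merged variable receives the union of their sets and $Q_e$. The load stays constant. Call the resulting CNF $\Sigma$; together with the code, it is our advice. By Lemma 7, in every model of $\Sigma$ all $y_v$ equal one codeword. Conversely, every codeword yields a model.

*The tester.* Assign distinct switches to the variables and clauses of $\varphi$, and distinct codewords $c(\gamma)$ to its clauses. Let $A(\gamma)$ state $y_\gamma=c(\gamma)$. For a literal $\lambda\in\gamma$ over $x$, let $A(\gamma,\lambda)$ state $y_x=c(\gamma)$. Both conditions of Lemma 3 hold.

Place $x$ and its at most three Clauses (3) on $R_x$, and $z_\gamma$ on $R_\gamma$. Each Clause (2) receives the set of its address variable, and Clause (1) receives the whole graph. The load is constant and the size is $\mathrm{poly}(n)$. ∎

## Classification of Robust Parameters

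The two constructions together cover every graph.

**Theorem 2 (Decompose or Host).** *There is a constant $b$ such that, for large $n$ and connected $G$, the TD of Proposition 1(a) for $k=\lceil\beta\log n\rceil$ has interface width at most $n^b$, or $G$ hosts size $n$.*

*Proof.* Let $s=n^{\beta'}$. If some bag has at least $s$ vertices, apply Lemma 8. Otherwise, suppose some node has $s^q$ children $t$ with distinct sets $\sigma(t)$. By compactness, Lemma 4 applies to its bag and the sets $D(t)$. In the remaining case, each node has at most $s+s^q2^k=\mathrm{poly}(n)$ interfaces. ∎

**Theorem 3 (Hardness on Every Graph).** *There are constants $c,n_0$ and $\varepsilon>0$ such that the following holds for every graph $G$ and every $n$ with $n_0\le n\le\mathrm{iw}(G)^\varepsilon$. For each 3-CNF $\varphi$ of size at most $n$, there is a disjunctive program $\Pi$ of size $\mathrm{poly}(n)$, with no bound on rule size, such that*

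- *$\mathcal I_\Pi$ is a minor of $G^\circ\boxtimes K_c$, and*
- *the answer sets of $\Pi$ correspond bijectively, by restriction, to the models of $\varphi$.*

*The program is computable from $\varphi$ in time $\mathrm{poly}(n)$, given $\mathrm{poly}(n)$ bits of advice depending only on $G$ and $n$.*

*Proof.* Some component of $G$ has the same interface width as $G$. Take $\varepsilon=1/(2b)$, and apply Theorem 2 and Lemma 2 to that component. ∎

For unconditional consequences we use a standard communication argument (cf. Bova et al. 2016).

**Lemma 9.** *For large $n$ there is a 2-CNF $\varphi_n$ of size at most $n$ such that every CNF whose models restrict to exactly the models of $\varphi_n$ has treewidth $\Omega(n)$.*

*Proof.* Let $\varphi_n=\bigwedge_{uv}(x_u\vee x_v)$, over the edges of a cubic expander on $\Theta(n)$ vertices. The primal graph of a CNF of treewidth $t$ has a separation of order at most $t+1$ with at most two thirds of the $x_u$ strictly on either side. Unless $t=\Omega(n)$, the expander has an induced matching of size $\mu=\Omega(n)$ between the two strict sides. There are $2^\mu$ ways to falsify exactly one end of each matching edge and make all other $x_u$ true. Extend each to a model. Two such models that agree on the separator combine to a model that falsifies both ends of an edge. Hence $t+1\ge\mu$. ∎

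The hardness result also shows how to find a good decomposition.

**Theorem 4 (Runtime).** *Let $w=\mathrm{iw}(\mathcal I_\Pi)$. Given only $\Pi$, in time $2^{\mathrm{poly}(w)}\cdot\mathrm{poly}(|\Pi|)$ one can compute a CNF of treewidth $\mathrm{poly}(w)$ that encodes $\Pi$, and count the answer sets of $\Pi$.*

*Proof.* Suppose a component $G$ of $\mathcal I_\Pi$ hosts size $n$. By Lemmas 1 and 2, $\varphi_n$ is expressed by a program of interface width $\mathrm{poly}(w)$. Theorem 1 and Lemma 9 then give $n\le\mathrm{poly}(w)$.

For $n=n_0,2n_0,4n_0,\dots$, compute the TD of Theorem 2 until its interface width is at most $n^b$. By the previous paragraph, this stops with $n\le\mathrm{poly}(w)$. Join the TDs of the components, apply Theorem 1, and count models by dynamic programming. ∎

**Theorem 5 (Dichotomy).** *Let $p$ be a robust parameter. Consider the following statements, where polynomials may depend on $p$ and rule size is unrestricted.*

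1. *$\mathrm{iw}(G)\le\mathrm{poly}(p(G))$ for all graphs $G$.*
2. *Every disjunctive program $\Pi$ is encoded by a CNF, of any size, with treewidth $\mathrm{poly}(p(\mathcal I_\Pi))$.*
3. *Consistency of disjunctive programs is decidable in time $2^{\mathrm{poly}(p(\mathcal I_\Pi))}\cdot\mathrm{poly}(|\Pi|)$.*

*Statements 1 and 2 are equivalent and imply 3. All three are equivalent if there is $\delta>0$ such that, for all large $n$, satisfiability of 3-CNFs of size at most $n$ needs circuits of size $2^{n^\delta}$.*

*Proof.* By Theorem 4, Statement 1 implies 2 and 3.

For the converses, let $G$ have large interface width and put $n=\lfloor\mathrm{iw}(G)^\varepsilon\rfloor$. By robustness, all programs of Theorem 3 satisfy $p(\mathcal I_\Pi)\le\mathrm{poly}(p(G))$. Applying Statement 2 to the program for $\varphi_n$ gives $n\le\mathrm{poly}(p(G))$ by Lemma 9. This is Statement 1.

Suppose that 3 holds and 1 fails. For every $a$ there is a graph $G$ with $\mathrm{iw}(G)>(p(G)+2)^a$. Theorem 3, followed by the algorithm, decides all 3-CNFs of size at most $n$ with circuits of size $2^{n^{O(1/a)}}\mathrm{poly}(n)$. Since $n\to\infty$ as $a\to\infty$, this contradicts the assumption. ∎

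By Example 1, Statement 1 fails for treewidth, pathwidth, treedepth, and vertex integrity. Theorem 4 also gives concrete positive cases.

**Corollary 1.** *Answer sets can be counted in time single exponential in each of the following parameters of $\mathcal I_\Pi$: (i) vertex cover size, for bounded rule size; (ii) feedback edge number; (iii) feedback vertex size, if $\mathcal I_\Pi$ is planar or has bounded degree.*

*Proof.* Let $k\ge1$ be the parameter. For (i), let rules have at most $c$ atoms. Put the cover and the atoms of its rules in the root bag, and attach each remaining rule with its atoms as a leaf. The interface width is $O(k^c)$. For (ii), put the $O(k)$ vertices of degree at least three in the 2-core into the root bag. The remaining components have at most two neighbors and bounded treewidth, which gives interface width $O(k^2)$. For (iii), there is a set of $O(k)$ vertices whose removal leaves components of bounded treewidth with boundedly many neighbors (Kim et al. 2016). Use it as the root bag. ∎

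## Discussion and Conclusion

Hecher and Kiesel showed that disjunction can compress the structure of a program exponentially. Theorems 3 and 4 determine the extent of this compression on every graph, up to a polynomial. At constant load, disjunctive programs on $G$ express all 3-CNFs of size $\mathrm{iw}(G)^{\Omega(1)}$, and all of them reduce to SAT of treewidth $\mathrm{iw}(G)^{O(1)}$. For modeling, this suggests that large modules are affordable as long as they meet in few distinct overlaps of logarithmic size.

The necessity part of Theorem 5 concerns robust parameters and unrestricted rule size. It makes no claim about parameters that fail Definition 2, such as vertex cover size or cliquewidth. The exponents in our polynomials are far too large for practical use.

**Future Work.** It would be interesting to obtain Theorem 3 without subdivision and blow-up, and to find its counterpart for bounded rule size. Good heuristics for interface width could show whether the translation of Theorem 1 helps on real encodings.

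## Appendix: Additional Proofs for Large Bags

We use two sources of $k$-fans over a set $B$.

- **(F1)** Disjoint connected sets of $G-B$ with at least $k/4$ neighbors in $B$ each form a $k$-fan.
- **(F2)** Let $X$ be $(k,4)$-connected with $|X|\ge20k$. The components of $G-B$ that contain between $1$ and $|X|/2$ vertices of $X$ form a $k$-fan.

The first is immediate. For the second, such a component with all its neighbors in $Z$ is a component of $G-Z$ other than the large one in (C2). There are at most $4k$ of these.

### Survival

We begin with a variant of well-linked decomposition (Chekuri, Khanna, and Shepherd 2005).

**Lemma 10 (Localization).** *Let $S,X\subseteq V(H)$ with $X\ne\emptyset$. Suppose every separation $(A,B)$ of order $j<k$ with $S\subseteq B$ satisfies $|A\cap X|\le j$. Then $X$ has a $(k/4,4)$-connected subset of size at least $|X|/|S|^2$.*

*Proof.* The hypothesis forces $S\ne\emptyset$. We use induction on $|S|$. If $X$ is not $(k/4,4)$-connected, take a separation $(A_1,A_2)$ of order $j<k/4$ with more than $4j$ vertices of $X$ in each side. Put $S_i=(S\cap A_i)\cup(A_1\cap A_2)$ and $s_i=|S_i|$.

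The hypothesis holds for $H[A_i]$, $S_i$, and $X\cap A_i$, because a separation $(A,B)$ with $S_i\subseteq B$ extends to the separation $(A,B\cup A_{3-i})$ of $H$ of the same order. Applied to $(A_i,S_i)$, it gives $s_i\ge\min(k,|X\cap A_i|)>4j$. Since $|S|\ge s_1+s_2-2j$, both $s_i$ are smaller than $|S|$, and
$$|S|^2\ge s_1^2+s_2^2+2s_1s_2-4j(s_1+s_2)\ge s_1^2+s_2^2 .$$
Thus $|X\cap A_i|/s_i^2\ge|X|/|S|^2$ for some $i$. Apply induction to that side. ∎

*Proof of Lemma 5.* Add $5k$ vertices of $X$ to $S$ to obtain $S_1$, of size at most $M^2$. By (F1) and Proposition 1(b), a set $S_2\subseteq V(G)\setminus S_1$ of size at most $M^{2r+1}$ hits all connected sets of $G-S_1$ with at least $k/4$ neighbors in $S_1$.

Call a connected set of $G-S_1-S_2$ *heavy* if it contains more than $4k$ vertices of $X$. There are $M^{4r+3}$ disjoint heavy sets. Otherwise, adding a hitting set to $S_1\cup S_2$ gives a set $B$ of size at most $s=M^{4r+5}\le M^{6r}$ such that each component of $G-B$ contains at most $4k$ vertices of $X$. Then at least $(|X|-s)/(4k)\ge s^r$ components meet $X$. By (F2), they form an excluded fan.

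Let $X_1$ contain one vertex of $X$ from each of the disjoint heavy sets. Consider a separation $(A,B)$ of $G-S_1$ of order $j<k/2$ with $S_2\subseteq B$. Suppose $|A\cap X_1|>j$. Then some heavy set lies in $A\setminus B$. The component $K$ of $G[A\setminus B]$ containing it avoids $S_2$, so $K$ has fewer than $k/4$ neighbors in $S_1$. Hence $|N_G(K)|<k$. But both $K$ and $S_1$ contain more than $4k$ vertices of $X$, a contradiction.

So Lemma 10 applies to $X_1$ and $S_2$ in $G-S_1$, with $k/2$ in place of $k$. It gives a $(k/8,4)$-connected set of size at least $M^{4r+3}/M^{4r+2}=M$. ∎

### Lossless Routing

The next lemma allows us to look for a routable set anywhere in the graph.

**Lemma 11 (Rooting).** *Let $G$ be edge-minimal subject to $X$ being $(k,4)$-connected, and let $1\le m\le k$. If $G$ has a $c$-routable set $W$ with $|W|\ge10cm$, then any $m$ vertices of $X$ are $(c+5)$-routable.*

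*Proof.* It suffices to find $m$ disjoint $X$–$W$ paths. By (C1), any $m$ vertices of $X$ can then be moved to the ends of these paths, along them to $W$, and routed there.

Call a set *small* if it contains fewer than $|W|/3$ vertices of $W$. Every separation of order at most $m$ has a small side, since otherwise $cm+1$ disjoint pairs of $W$ would have to be routed through its separator.

Suppose the paths do not exist. By Menger's theorem, some separation $(A,B)$ of order below $m$ has $X\subseteq A$ and $A$ small. Choose one of minimum order $s$ and, subject to that, with $|B|$ minimum. A vertex of $W\setminus A$ has a neighbor, so $G[B]$ has an edge $uv$.

By edge-minimality, $G-uv$ has a separation $(C,D)$ of order $j<k$ with more than $4j$ vertices of $X$ in each side. We may assume $u\in C\setminus D$ and $v\in D\setminus C$. The pair $(C\cup B,D\cap A)$ is a separation of $G$ with more than $4j$ vertices of $X$ in each side. Its order therefore exceeds $j$. This order and that of $(D\cup A,C\cap B)$ add up to $j+s$, so the latter is below $s$.

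Consequently, $(D\cup A\cup\{u\},C\cap B)$ is a separation of $G$ of order at most $s$. Its second side is a proper subset of $B$. By the choice of $(A,B)$, its first side is not small, so $C\cap B$ is small. By symmetry, $D\cap B$ is small. The three small sets $A$, $C\cap B$, and $D\cap B$ cover $W$, a contradiction. ∎

Pass to an edge-minimal subgraph and combine Lemma 11 with (C2), Proposition 1(d), and (R1). For large $k$ this gives:

- **(R3)** If $X$ is $(k,4)$-connected and $|X|\ge20k$, then any $O(k/\log^dk)$ vertices of $X$ are $O(1)$-routable.

**Lemma 12 (Fans).** *Let $k$ be large and $s\ge k$. A graph with a $k$-fan of $s^3$ blades over a set $B$ of at most $s$ vertices has a $1$-routable set of size $\Omega(k)$.*

*Proof.* Greedily assign distinct blades to pairs of their neighbors in $B$, at most one blade per pair. The assigned pairs form a graph $\Gamma$ on $B$, and $G$ contains a subdivision of $\Gamma$. The neighbors in $B$ of each unassigned blade form a clique of $\Gamma$.

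Suppose $\Gamma$ has an ordering in which every vertex has fewer than $k/4-1$ later neighbors. Then every clique lies in one of at most $s$ sets of size below $k/4$. There would be at most $s^2+4ks<s^3$ blades. Hence $\Gamma$ has a subgraph of minimum degree at least $k/4-1$, and Proposition 1(c) applies. ∎

*Proof of Lemma 6.* Pass to an edge-minimal subgraph in which $X$ is $(k,4)$-connected. By Lemma 11 and (R1), it suffices to find some $O(1)$-routable set of size $\Omega(k)$. Put $L=\lceil\log^{d+1}k\rceil$. By Proposition 1(d), we may assume $\mathrm{tw}(G)<kL$. By Lemma 12, we may assume that for $k\le\kappa\le s$ there is no $\kappa$-fan with $s^3$ blades over at most $s$ vertices.

*Choosing a scale.* Put $k_0=k$ and $k_{i+1}=\lfloor5k_i/4\rfloor$. Let $I=O(\log\log k)$ be least with $k_I>kL$. Define $N_I=k^2$ and $N_i=N_{i+1}^{6L}$. Then $N_0\le2^{\sqrt k}$, since $(6L)^I=2^{O((\log\log k)^2)}$.

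Choose $i\le I$ maximal such that $G$ has a $(k_i,4)$-connected set $Y$ of size at least $N_i$. By (C2), $i<I$. Write $\kappa=k_i$ and $N=N_{i+1}$. Take the TD of Proposition 1(a) for $k_{i+1}$. Its adhesion sets have size below $5\kappa/4$. By the maximality of $i$, its bags have size below $N$.

*A chain of separations.* Let $y(t)=|Y\cap D(t)|$, and start at the lowest node with $y(t)>|Y|/2$. At or below this node, fewer than $N^3$ children of any node have positive $y$, by (F2). Thus, if $y(t)\ge2N$, some child $t'$ has $y(t')\ge y(t)/N^4$. Descending in this way, we pass non-root nodes $t_0,\dots,t_L$ with
$$N^{5(L-j)+55}<y(t_j)\le N^{5(L-j)+59}.$$
Put $D_j=D(t_j)$ and $S_j=\sigma(t_j)$. By (C1), there are $\kappa$ disjoint paths from $Y\setminus D_0$ to $Y\cap D_L$, which we call *tracks*. Each track meets every $S_j$. Mark one vertex of each track in each $S_j$. This leaves fewer than $\kappa/4$ vertices of $S_j$ unmarked.

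*Regions.* For $1\le j\le L$, let $U_j=D_{j-1}\setminus(D_j\cup S_j)$. These regions are disjoint. Each is a union of components of $G-(S_{j-1}\cup S_j)$ and contains at least $N^{54}$ vertices of $Y$. Apply Lemma 5 to $Y\cap U_j$, with $r=3$, $M=N$, and $S=S_{j-1}\cup S_j$. We obtain a set $Y_j\subseteq Y\cap U_j$ of size $N$ that is $(\kappa/8,4)$-connected in $G[U_j]$.

Take $\kappa$ disjoint paths from $Y_j$ to $Y\setminus D_0$, and stop each at its first vertex outside $U_j$. At least $\kappa/2$ of them end at vertices marked in $S_{j-1}$ or $S_j$. They therefore reach at least $\kappa/4$ distinct tracks. We say that $U_j$ *serves* these tracks, and keep one access path from $Y_j$ to each.

*Routing.* Let $\Gamma$ join two tracks if at least $L/100$ regions serve both. Summed over the regions, at least $L\kappa^2/40$ pairs are served. The non-edges of $\Gamma$ contribute at most $L\kappa^2/200$ to this sum. So $\Gamma$ has at least $\kappa^2/50$ edges, and by Proposition 1(c) it has a $1$-routable set of $\Omega(\kappa)$ tracks. Choose one vertex of $G$ on each of them.

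Given disjoint pairs of chosen vertices, join their tracks by disjoint paths in $\Gamma$. These paths have fewer than $\kappa$ edges in total. Assign each edge in turn to a least loaded region that serves both its ends. Every region receives at most $100\kappa/L+1=O(\kappa/\log^d\kappa)$ edges, and these form two matchings. By (R3), the corresponding access paths can be joined within $G[U_j]$, using each vertex $O(1)$ times.

Tracks, access paths, and these connections join all the given pairs. Every vertex lies on at most one track and in at most one region, so it is used $O(1)$ times in total. ∎

### Synchronization

For graphs, the next lemma follows from the sampling lemma of Karger, Klein, and Tarjan (1995). We need it for hyperedges of unbounded size.

**Lemma 13 (Percolation).** *For every $\eta>0$ there is $C$ with the following property. Take a nonempty hypergraph of minimum degree at least $k\ge1$ whose hyperedges have at least two vertices. Open each hyperedge independently with probability $p\ge C/k$. Then there are two distinct vertices that are connected by open hyperedges with probability at least $1-\eta$.*

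*Proof.* Let $\theta=\min(1/10,\eta/8)$. Open each hyperedge at an independent exponential time of rate one, and observe the process at a uniform time in $[0,C/k]$. By monotonicity, it suffices to prove the claim for this experiment.

For a component $K$, let $E(K)$ be the set of all hyperedges, open or closed, that meet $K$. Then $|E(K)|\ge k$. Let $E^+(e)$ be the union of $E(K)$ over the components $K$ that meet $e$. Call $e\in E(K)$ *low for $K$* if $|E^+(e)|\le(1+\theta)|E(K)|$. Call $K$ *stable* if at least $(1-\theta)|E(K)|$ hyperedges are low for it.

First, fix a vertex and follow its component $K$. A hyperedge of $E(K)$ that is not low is closed, and opening it multiplies $|E(K)|$ by more than $1+\theta$. While $K$ is unstable and $|E(K)|\in[k(1+\theta)^i,k(1+\theta)^{i+1})$, this range is left for good at rate at least $\theta k(1+\theta)^i$. Summing over $i$, the expected unstable time is at most $2/(\theta^2k)$. So the observed component is unstable with probability at most $2/(\theta^2C)$.

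Second, fix two vertices. While they lie in distinct components $K,K'$ with $|E(K)\cap E(K')|\ge k/2$, they become connected at rate at least $k/2$. This situation is observed with probability at most $2/C$.

Third, call $e$ *bad* if it meets two stable components $K,K'$ with $|E(K)\cap E(K')|<k/2$. We claim that at all times at most a $4\theta$ fraction of the hyperedges is bad. For a bad $e$, assume $|E(K)|\le|E(K')|$. Then $|E^+(e)|\ge\frac32|E(K)|$. Let $e$ spread one unit of charge evenly over the hyperedges $f$ that are low for $K$. Each such $f$ receives at most $2/|E^+(f)|$ from $e$, and
$$e\in E^+(f),\qquad |E^+(e)|>(1+\theta)|E^+(f)| .$$
Now fix a charged $f$ and a stable component $K_0$ for which it is low. Since $E(K_0)\subseteq E^+(f)$, the inequality shows that no hyperedge charging $f$ is low for $K_0$. But all except at most $2\theta|E(K_0)|\le2\theta|E^+(f)|$ members of $E^+(f)$ are low for $K_0$. So $f$ receives at most $4\theta$ in total, which proves the claim.

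Finally, fix two distinct vertices in each hyperedge, and choose a hyperedge uniformly at random. If its two vertices are not connected, then one of their components is unstable, or the second situation holds, or the hyperedge is bad. This has probability at most $4/(\theta^2C)+2/C+4\theta$, which is at most $\eta$ for large $C$. Some fixed hyperedge therefore supplies the required pair. ∎

*Proof of Lemma 7.* Let $\eta=2^{-2/\Delta}$ and take $C$ from Lemma 13. We fix a sequence of merges before choosing any colors. Start with the partition into singletons. While there are at least two blocks, contract each block and discard the hyperedges contained in one block. The resulting hypergraph has minimum degree at least $k$. Merge the two blocks supplied by Lemma 13 for $p=1/h$. There are fewer than $2^h$ merges.

Now color each hyperedge independently and uniformly from $[h]$. A color *fails* for a merge if its hyperedges do not connect the two blocks in the contracted hypergraph of that step. Each color fails with probability at most $\eta$. The indicators of the events $\omega(e)=i$ are negatively associated (Dubhashi and Ranjan 1998). Failures of different colors are decreasing events on disjoint sets of these indicators. So any $j$ given colors all fail with probability at most $\eta^j$. The probability that at least $\Delta h$ colors fail is thus at most $2^h\eta^{\Delta h}=2^{-h}$. By the union bound, some coloring has fewer than $\Delta h$ failing colors at every merge.

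Fix this coloring, and take words $c_v$ as in the statement. We show by induction along the merges that they are constant on each block. When two blocks are merged, their words agree in position $i$ for every color $i$ that does not fail. They therefore differ in fewer than $\Delta h$ positions, and must be equal. After the last merge, all words are equal. ∎
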